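\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ur}{\mathcal{U}_r}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}

\title{How Many Tasks Survive Self-Supervised Learning?\\ A Junta-Type Theorem Without Coordinates}
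\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral self-supervised representation of rank $r$ retains the projection of a task's posterior onto $r$ modes of the two-view operator. Existing guarantees spend about $r$ labels to locate that projection. We show that view-stable tasks fill only a very small part of this space. Measure the instability of tasks and modes in units of the operator's log-Sobolev constant. Then the retained parts of all tasks of instability at most $S$ lie within $\epsilon$ of a single label-free list, whose log-size is polynomial in $S$, $1/\epsilon$ and $\log r$. The exponent depends only on the instability of the retained modes. As a result, a number of labels polylogarithmic in $r$ reaches error $1-B_r+\epsilon$, where $B_r$ is the captured posterior energy. The theorem holds for every finite reversible Markov chain. It implies that a chain on $N$ states has, up to small perturbations, at most $\exp((\log\log N)^{O(1)})$ cuts whose size is within a constant factor of its log-Sobolev constant. On the hypercube, such a count follows from Friedgut's junta theorem. Our proof uses no coordinates, symmetry or curvature.
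\end{abstract}

\section{Introduction}

Self-supervised learning (SSL) is valued because it saves labels: an encoder is trained on paired views, and new tasks are then learned from a few examples. \citet{luthra2026which} describe what an idealized encoder keeps. At rank $r$ it keeps the projection of each task's posterior onto the top $r$ modes of the two-view operator. If that projection has energy $B_r$, then nearest-centroid classification with $m$ examples per class has error roughly $1-B_r+r/m$ or less.

This bound is informative only when there are more labels than features, which is not the few-shot regime. Lowering the rank does not solve the problem, since a representation that serves many orthogonal tasks must have a large rank. If every direction of the feature space could be a task, about $r$ labels would indeed be needed. But the tasks of interest are rarely changed by augmentation, and this may restrict them much more than membership in a subspace does.

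\begin{tcolorbox}[colback=blue!5!white, colframe=blue!10!black, arc=1pt]
\centering
\textbf{\em How many essentially different view-stable tasks can a spectral representation hold, and how many labels does it take to tell them apart?}
\end{tcolorbox}

For independent bits, with an augmentation that resamples a bit, the answer is classical. A stable task nearly depends on a few coordinates \citep{friedgut1998}, so logarithmically many labels identify it. General data have no such coordinates. We show that the count of tasks remains small without them.

We make three contributions. {\bf (i)} For every two-view distribution on a finite space, we bound the metric entropy of the surviving parts of stable tasks by a power of $\log r$ (Thm.~\ref{thm:main}). {\bf (ii)} We deduce a few-shot guarantee with leading term $1-B_r$ and polylogarithmic dependence on the rank (Cor.~\ref{cor:fewshot}). {\bf (iii)} We extend the counting consequence of Friedgut's theorem, with a quasi-polynomial bound, to all reversible Markov chains (Cor.~\ref{cor:cuts}).

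\subsection{Related Work}

{\bf Spectral theories of SSL.\enspace}
Idealized two-view objectives select leading eigenfunctions of an augmentation operator \citep{haochen2021,zhai2025}. These form a minimax optimal linear space for approximately view-invariant targets \citep{johnson2023}. Few-shot error has been related to directional collapse by \citet{luthra2026directional} and to captured posterior energy by \citet{luthra2026which}. We keep the same representation and ask how much of it a probe has to search. Learning from a cover of the target class is due to \citet{benedek1991}; our contribution is the size of the cover.

{\bf Influences beyond the cube.\enspace}
The theorems of \citet{kkl1988} and \citet{friedgut1998} have been extended to Schreier graphs \citep{odonnell2013} and to semigroups that approximately commute with directional derivatives \citep{cordero2012,bouyrie2017}. \citet{koehler2024} prove influence inequalities for mixing Markov random fields of bounded degree. These arguments apply hypercontractivity to the derivatives of a function, so they need distinguished directions that are compatible with the dynamics. For a general chain, the best count we know of comes from enumerating a net of the top eigenspace \citep{kolla2011,abs2015}. Its logarithm is linear in $r$.

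{\bf Tools.\enspace}
Comparing the displacement of a walk with its entropy goes back to \citet{kaimanovich1983} and \citet{carne1985}. Our Lemma~\ref{lem:reversal} combines the forward--backward martingale decomposition of \citet{lyons1988} with the exponential supermartingale of \citet{bercu2008}. Prop.~\ref{prop:sampler} is an entropy-increment argument of the kind used in correlation rounding \citep{brs2011}. To our knowledge, the decomposition by edge load and the doubling inequality \eqref{eq:doubling} are new.

\section{Problem Setup}

\subsection{Two Views and Recoverability}

Let $(X^{(1)},X^{(2)})$ be an exchangeable pair of views in a finite set $\cX$, with marginal law $\pi>0$. Norms and inner products of functions refer to $\pi$, and $\|\cdot\|$ is the $L^2$ norm. The two-view operator $Tf(x)=\E[f(X^{(2)})\mid X^{(1)}=x]$ is a reversible Markov matrix, and we use no other property of it. Composing an augmentation with itself does not change the eigenfunctions, so $T$ may describe a single elementary edit.

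Let $\psi_1,\psi_2,\dots$ be orthonormal mean-zero eigenfunctions with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. An optimal whitened representation of rank $r$ spans $\Ur=\mathrm{span}\{\psi_1,\dots,\psi_r\}$. Write $\Pi_r$ for the projection onto $\Ur$. A balanced label $Y\in\{\pm1\}$ of a view $X\sim\pi$ has posterior $\eta(x)=\E[Y\mid X=x]$ and captured posterior energy $B_r=\|\Pi_r\eta\|^2$.

\subsection{The Log-Sobolev Scale}

Stability needs a unit, because any task is stable under a sufficiently lazy augmentation. For $n>0$ and $\kappa\ge1$, we say that $T$ satisfies $\mathrm{LS}(n,\kappa)$ if, for all $g:\cX\to\R$,
\begin{equation}\label{eq:ls}
\Ent(g^2)\le n\,\E\big[(g(X^{(1)})-g(X^{(2)}))^2\big]+\log\kappa\cdot\|g\|^2 .
\end{equation}
Here $\Ent(h)=\E[h\log h]-\E[h]\log\E[h]$. Every irreducible $T$ satisfies \eqref{eq:ls} with $\kappa=1$ for some $n$. Larger values of $\kappa$ allow for about $\kappa$ separate clusters. On this scale, we define the \emph{degree} of a mode with eigenvalue $\lambda$ to be $n(1-\lambda)$. The \emph{total influence} of a function and the class of stable functions are
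\[
\Inf(f):=n\,\E\big|f(X^{(1)})-f(X^{(2)})\big|,
\qquad
\cC_S:=\{f:\cX\to[-1,1]\ :\ \Inf(f)\le S\}.
\]

For example, let $\pi$ be uniform on $\{\pm1\}^n$ and let $T$ resample one random coordinate. We call this chain \emph{the cube}. It satisfies $\mathrm{LS}(n,1)$, and degree and total influence have their usual meanings. Retaining all modes of degree at most $d$ takes rank of order $n^d$.

\section{Counting the Surviving Tasks and Its Consequences}

\subsection{A Short Label-Free List}

\begin{theorem}[Few stable tasks survive]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $T$ satisfy $\mathrm{LS}(n,\kappa)$. Let $V$ be the span of $r\ge1$ orthonormal eigenfunctions of degree at most $\gamma$, and let $\Pi$ be the projection onto $V$. For every $S\ge1$ and $\epsilon\in(0,1]$ there is a set $\cG\subset V$ with
\[
\log|\cG|\ \le\ \left(\frac{2\kappa S\log_2(2r)}{\epsilon}\right)^{C\,9^{\gamma}}
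\]
such that each $f\in\cC_S$ satisfies $\|\Pi f-g\|\le\epsilon$ for some $g\in\cG$.
\end{theorem}

The list is determined by the unlabeled two-view distribution, and the bound involves neither $n$ nor $|\cX|$. No eigengap is needed, and tasks may be recovered to any extent. In particular, the theorem applies to $V=\Ur$ with $\gamma=n(1-\lambda_r)$.

It matters that influence is measured by absolute differences. With squared differences, which define the SSL objective itself, every unit vector of $V$ is stable, and a cover has log-size of order $r$.

\subsection{Few-Shot Transfer}

\begin{corollary}[Polylogarithmically many labels]\label{cor:fewshot}
Let $\cG$ be the list of Thm.~\ref{thm:main} for $V=\Ur$. Given $m$ independent examples per class, let $\hat g\in\cG$ minimize the training error of $\sign(g)$. For every balanced task with $\Inf(\eta)\le S$,
\[
\E\big[\Prob(\sign\,\hat g(X)\ne Y)\big]\ \le\ 1-B_r+\epsilon^2+\sqrt{\frac{\log|\cG|}{4m}} .
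\]
\end{corollary}

The classifier is still a linear probe on the frozen representation, and the leading term equals that of \citet{luthra2026which}. For fixed $\kappa,S,\gamma,\epsilon$, the number of labels falls from order $r$ to a power of $\log r$. The same is true when $\kappa$, $S$ and $1/\epsilon$ are themselves powers of $\log r$.

\subsection{Sparse Cuts of an Arbitrary Chain}

A function of bounded influence lies close to the modes of bounded degree. We can therefore count the tasks themselves, with no reference to a representation.

\begin{corollary}[Counting sparse cuts]\label{cor:cuts}
Let $T$ be an irreducible reversible Markov chain on $N\ge3$ states. Let $\alpha$ be its log-Sobolev constant, the largest number such that $\alpha\,\Ent(g^2)\le\langle g,(I-T)g\rangle$ for all $g$. For $S\ge1$ and $\epsilon\in(0,1]$, there is a collection of at most
\[
\exp\big((2+\log\log N)^{C(S,\epsilon)}\big)
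\]
subsets of $\cX$ with the following property. Every $E\subset\cX$ with $\Prob(X^{(1)}\in E,\,X^{(2)}\notin E)\le S\alpha$ satisfies $\pi(E\triangle E')\le\epsilon$ for some $E'$ in the collection. The exponent depends only on $S$ and $\epsilon$.
\end{corollary}

Enumerating the eigenspace gives the same statement with $\log N$ in place of $\log\log N$. On the cube, the coordinate cuts show that at least $\log_2N$ sets are needed.

\subsection{Limits of the Bound}

\begin{proposition}\label{prop:limits}
Let $\cG$ be any set with the covering property in Thm.~\ref{thm:main}.
\begin{enumerate}
\item[(i)] On the cube, with $V=\mathcal U_n$, $S=\gamma=1$ and $\epsilon=1/2$, we have $|\cG|\ge r$. The tasks $Y=X_i$ have $B_r=1$, yet their nearest-centroid error tends to $1/2$ when $m=o(r)$.
\item[(ii)] For each integer $d\ge1$ there are $\epsilon_d,c_d>0$ such that $\log|\cG|\ge c_dS^{2d}$ on the cube with $n\ge d$, where $V$ consists of degrees $1,\dots,d$, $S=\sqrt{2dn}$ and $\epsilon=\epsilon_d$.
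\item[(iii)] Independent uniform views on $\kappa$ points satisfy $\mathrm{LS}(1,\kappa)$. With $V=L^2(\pi)$, $\gamma=1$, $S=2$ and $\epsilon=1/4$, we have $\log|\cG|\ge c\kappa$ for an absolute $c>0$.
\end{enumerate}
\end{proposition}

Thus the bound must grow polynomially in each of $\log r$, $S$ and $\kappa$, and its exponent must grow with $\gamma$. The chain in (iii) has spectral gap one, so a spectral gap cannot replace \eqref{eq:ls}.

\section{Why the List Is Short}\label{sec:mechanism}

We now state the three steps behind Thm.~\ref{thm:main}, under its assumptions. All proofs are in App.~\ref{app:proofs}.

Put $L=n(I-T)$ and $P_t=\ee^{-tL}$. An \emph{edge} is an ordered pair $e=(x,y)$ of distinct views. Its weight is $\nu(e)=n\pi(x)T(x,y)$, and we write $\nabla_ef=f(y)-f(x)$. Then
\[
\Inf(f)=\sum_e\nu(e)|\nabla_ef|,
\qquad
\cE(f,g):=\langle f,Lg\rangle=\tfrac12\sum_e\nu(e)\,\nabla_ef\,\nabla_eg .
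\]

\subsection{Families in Which No Edge Is Informative}

Let $\cF\subset\cC_S$ be finite and nonempty, with uniform law $\mu$. We write $\E_f$ for expectation under $\mu$, and $\mu\beta=\E_f\beta(f)$. The \emph{load} of an edge is $s_e=\E_f|\nabla_ef|$, so that
\begin{equation}\label{eq:load}
\sum_e\nu(e)s_e\le S .
\end{equation}
When $s_e>0$, let $\mu_e(f)=\mu(f)|\nabla_ef|/s_e$. For binary tasks, this is the law of a random task given that it changes across $e$. We call $\cF$ a \emph{$(\sigma,\zeta)$-sampler} if
\begin{equation}\label{eq:sampler}
\sum_{e:\,s_e>\sigma}\nu(e)s_e\,(\mu_e\beta-\mu\beta)^2\le3\zeta
\qquad\text{for all }\beta:\cF\to[-1,1].
\end{equation}

\begin{proposition}\label{prop:sampler}
For all $\sigma,\zeta>0$, every finite nonempty $\cF_0\subset\cC_S$ contains a $(\sigma,\zeta)$-sampler $\cF$ with $\log|\cF_0|\le\log|\cF|+S\zeta^{-1}\log(1+2/\sigma)$.
\end{proposition}

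This step stands in for the choice of coordinates. On the cube, it would group together the tasks that depend on the same bits.

\subsection{Decomposing a Task by Edge Load}

Fix $\cF$. For an integer $i\ge0$, let $L_i$ be obtained from $L$ by keeping only the edges with $s_e\le2^{-i}$. This chain is still reversible with respect to $\pi$. Fix an integer $j_*$ that exceeds all levels used below and satisfies $2^{j_*}\ge\log|\cX|$. The \emph{level-$j$ walk} runs the chains $L_j,L_{j+1},\dots,L_{j_*}$ in this order, each for unit time. Its transition operator is
\[
Q_j=\ee^{-L_j}\ee^{-L_{j+1}}\cdots\ee^{-L_{j_*}} .
\]

\begin{proposition}\label{prop:levels}
Let the level-$j$ walk start at $X\sim\pi$ and end at $Z$.
\begin{enumerate}
\item[(a)] The mutual information satisfies $I(X;Z)\le3\kappa S2^j$.
\item[(b)] $\E_f\|\Pi(f-Q_jf)\|\le2\sqrt{Sr2^{-j}}$.
\item[(c)] For $\delta\in(0,1]$, the set $\{\Pi Q_jf:\|f\|_\infty\le1\}$ has a $3\delta$-cover of log-size at most
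$(\ee\kappa/\delta)^2\,(4\kappa S2^j/\delta^2)^{\gamma}\log(3/\delta)$.
\end{enumerate}
\end{proposition}

So $\Pi Q_jf$ has a short description when $j$ is small, and it is close to $\Pi f$ once $2^j\gg Sr$. It remains to control the levels in between.

\subsection{The Intermediate Levels Do Not Survive}

Let $J\ge8$ be an integer and let $0<\delta\le1/(12J)$. Define
\begin{equation}\label{eq:params}
\begin{gathered}
A=\kappa S/\delta,\qquad \tau=2\log A,\qquad k=\lceil3\gamma\rceil+3,\qquad t_*=(2+2^k)\tau,\\
\zeta=\ee^{-4\tau-2\gamma t_*},\qquad j_0=\big\lceil\log_2(4\ee^{2t_*}/\zeta)\big\rceil .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:key}
If $\cF$ is a $(2^{-4J},\zeta)$-sampler, then $\E_f\|\Pi(Q_{j+1}-Q_j)f\|^2\le\delta^2$ for every $j_0\le j<J$.
\end{proposition}

This is the main step, and its idea is as follows. The increments $(Q_{j+1}-Q_j)f$ of all tasks are described by about $2^j$ nats, and they are built from edges of load at most $2^{-j}$. Let $\varphi(t)$ be the mean squared overlap between these increments at two views a time $t$ apart. After time $t$, hypercontractivity leaves only about $2^j\ee^{-2t}$ nats. So little information can sustain an overlap only if the tasks that cross a common edge remain unusually correlated. The sampler property rules this out. The result is an inequality of the form
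\[
\varphi(t)\lesssim \ee^{-2t}\sqrt{\varphi(2t-2\tau)} .
\]
Hence the exponential decay rate of $\varphi$ must fall by a fixed amount each time $t$ doubles. If the increments had a component in $V$, that rate would start at $O(1+\gamma)$, and it would become negative after $k$ doublings.

\section{Discussion and Limitations}

Spectral overlap determines how much of a task survives. Our results show that view-stability controls how many labels are needed to find the surviving part, and that the rank has little effect on this number.

The guarantee is information-theoretic. It uses the population operator, and we do not give an efficient construction of the list. The exponent $C9^\gamma$ is large, while Prop.~\ref{prop:limits} only forces linear growth in $\gamma$. For fixed parameters on the cube, Friedgut's theorem gives $\log|\cG|=O(\log r)$; we do not know whether this holds for every chain. Finally, augmentations made of many tiny diffusive steps give nonconstant tasks a large influence, and there the bound is weak.

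\appendix
\section{Proofs}\label{app:proofs}

\subsection{Two Lemmas}

Write $\cE(g)=\cE(g,g)$, so that \eqref{eq:ls} reads $\Ent(g^2)\le2\cE(g)+\log\kappa\,\|g\|^2$. By Gross's theorem for reversible semigroups (\citealp{gross1975}; \citealp[Sec.~6.1]{deuschel1989}), this implies
\begin{equation}\label{eq:hyper}
\|P_tg\|_q\le\kappa\|g\|_p
\qquad\text{whenever }1<p\le q<\infty\text{ and }q-1\le\ee^{2t}(p-1).
\end{equation}

\begin{lemma}\label{lem:density}
Let $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] Let $X\sim\pi$, and let $h_u$ be the density with respect to $\pi$ of $X$ given $U=u$. Then $\Prob(h_U(X)>\ee^\Lambda)\le(I(X;U)+1)/\Lambda$.
\item[(b)] If $0\le h\le\ee^\Lambda$ and $\E h\le1$, then $\|P_th\|\le\kappa\exp(\Lambda\ee^{-2t})$ and $\|\Pi h\|\le\ee\kappa\Lambda^{\gamma/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $\log h_U(X)$ has mean $I(X;U)$. Its negative part has mean at most $1$, since $h\log(1/h)\le1$. Apply Markov's inequality to its positive part.

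(b) Take $p=1+\ee^{-2t}$. Then $\|h\|_p\le\ee^{\Lambda(p-1)}$, and \eqref{eq:hyper} gives the first bound. For the second, use $\|\Pi h\|\le\ee^{\gamma t}\|P_th\|$ with $\ee^{2t}=\Lambda$.
\end{proof}

Consider a path of the level-$j$ walk and an edge $e=(x,y)$. Let $\cN(e)$ be the number of jumps from $x$ to $y$, plus $nT(x,y)$ times the time spent at $x$ while $e$ is allowed. If the walk starts from $\pi$, the two terms have the same mean. Therefore
\begin{equation}\label{eq:counts}
s_e\,\E\cN(e)=2\nu(e)\sum_{i=j}^{j_*}s_e\one\{s_e\le2^{-i}\}
\le\nu(e)\min\big(4\cdot2^{-j},\,7\sqrt{s_e}\big),
\end{equation}
because each summand is at most $2^{-i}$ and at most $\sqrt{s_e2^{-i}}$.

\begin{lemma}\label{lem:reversal}
Let the level-$j$ walk start at $X\sim\pi$ and end at $Z$. For $\phi:\cX\to[-1,1]$, put $\Delta=\phi(Z)-\phi(X)$ and $W=\sum_e\cN(e)(\nabla_e\phi)^2$. Then, for all $g\ge0$ and $b>0$,
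\[
\E\big[g(X)\,\Delta^2\,\one\{\Delta^2>4bW\}\big]\le8\|g\|\,\ee^{-b/4}.
\]
\end{lemma}

\begin{proof}
Let $(Z_v)$ be the path, and let $L_{(v)}$ be the operator $L_i$ in use at time $v$. Then $M^+=\Delta+\int L_{(v)}\phi(Z_v)\,dv$ is the compensated sum of the jumps of $\phi$. Fix $\omega\in\R$ and put $a_e=\omega\nabla_e\phi$. As time advances, $\omega M^+-\omega^2W/2$ changes by $a_e-a_e^2/2$ at a jump along $e$. Between jumps, at state $x$, its derivative is $-\sum nT(x,y)(a_e+a_e^2/2)$, summed over the allowed edges $e=(x,y)$. Since $\ee^{a-a^2/2}\le1+a+a^2/2$ for all real $a$, its exponential is a supermartingale. Hence
\[
\E\exp(\omega M^+-\omega^2W/2)\le1 .
\]
The reversed path is a stationary chain that runs the same operators in the opposite order. It has the same $W$, and its compensated sum is $M^-=-\Delta+\int L_{(v)}\phi(Z_v)\,dv$. So the last inequality also holds for $M^-$. As $\Delta=(M^+-M^-)/2$, Cauchy--Schwarz gives $\E\exp(\omega\Delta-\omega^2W/2)\le1$.

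For $\rho\in\{1,\frac12,\frac14,\dots\}$, consider the event that $\rho<|\Delta|\le2\rho$ and $\Delta^2>4bW$. On this event $W<\rho^2/b$, so $\omega\Delta-\omega^2W/2\ge b/2$ for one of $\omega=\pm b/\rho$. The event thus has probability at most $2\ee^{-b/2}$. By Cauchy--Schwarz, the expectation in the lemma is at most $\sum_\rho4\rho^2\sqrt2\,\|g\|\ee^{-b/4}\le8\|g\|\ee^{-b/4}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:mechanism}}

\begin{proof}[Proof of Prop.~\ref{prop:sampler}]
Let $\chi(s)=(s+\sigma)\log(1+s/\sigma)-s$. On $[0,2]$ we have $0\le\chi(s)\le s\log(1+2/\sigma)$. For nonempty $\cF\subset\cF_0$, let $\Phi(\cF)=\sum_e\nu(e)\chi(s_e)$, using the loads of $\cF$. By \eqref{eq:load}, $0\le\Phi(\cF)\le S\log(1+2/\sigma)$. Choose $\cF$ to maximize $\Phi(\cF)+\zeta\log|\cF|$. Comparing it with $\cF_0$ gives the size bound.

The left side of \eqref{eq:sampler} is convex in $\beta$ and vanishes on constants. We may therefore assume that $\beta$ is $\pm1$-valued and nonconstant. It splits $\cF$ into parts $\cF_\pm$, with relative sizes $p_\pm$ and loads $s_e^\pm$. Maximality gives $\Phi(\cF_\pm)-\Phi(\cF)\le\zeta\log(1/p_\pm)$. Averaging,
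\[
\sum_e\nu(e)\big[p_+\chi(s_e^+)+p_-\chi(s_e^-)-\chi(s_e)\big]\le\zeta\log2 .
\]
The bracket equals $(s_e+\sigma)\,\mathrm{KL}(p'\|p)$, where $p'_\pm=p_\pm(s_e^\pm+\sigma)/(s_e+\sigma)$. As laws on $\{\pm1\}$, $p'$ and $p$ have means that differ by $\frac{s_e}{s_e+\sigma}(\mu_e\beta-\mu\beta)$. The bracket is thus nonnegative, and by Pinsker's inequality it is at least $\frac14s_e(\mu_e\beta-\mu\beta)^2$ when $s_e>\sigma$. Since $4\log2\le3$, \eqref{eq:sampler} follows.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:levels}]
Let $\cE_i$ be the Dirichlet form of $L_i$.

{\bf (a)\enspace} Let $(h_z)_{z\in\cX}$ be probability densities with $\sum_z\pi(z)h_z=1$. Put $h_{z,v}=\ee^{-vL_i}h_z$ and $H(v)=\sum_z\pi(z)\Ent(h_{z,v})$. The inequality $(a-a')(\log a-\log a')\ge4(\sqrt a-\sqrt{a'})^2$ gives, for $v>0$,
\[
H'(v)\le-4\sum_z\pi(z)\,\cE_i\big(\sqrt{h_{z,v}}\big).
\]
By \eqref{eq:load}, the edges omitted from $L_i$ have total weight at most $S2^i$. On these edges use $(\sqrt{h(x)}-\sqrt{h(y)})^2\le h(x)+h(y)$, together with $\sum_z\pi(z)h_{z,v}=1$. This gives $\sum_z\pi(z)(\cE-\cE_i)(\sqrt{h_{z,v}})\le S2^i$. Now \eqref{eq:ls} yields $H\le-\frac12H'+2S2^i+\log\kappa$, and so
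\[
H(1)\le\ee^{-2}H(0)+2\kappa S2^i .
\]
The density of $X$ given $Z=z$ is $Q_j(\one_z/\pi(z))$. Apply the last bound successively for $i=j_*,\dots,j$, starting from the densities $\one_z/\pi(z)$. Their average entropy is at most $\log|\cX|\le2^{j_*}$. Since $6\ee^{-2}+2\le3$, downward induction gives $I(X;Z)\le3\kappa S2^j$.

{\bf (b)\enspace} Let $\Psi:\cX\to\R^r$ list an orthonormal basis of $V$, and write $|\cdot|$ for the Euclidean norm. Telescope
\[
I-Q_j=\sum_{i=j}^{j_*}\ee^{-L_j}\cdots\ee^{-L_{i-1}}(I-\ee^{-L_i}).
\]
Apply the $i$th term to $f$ and project onto $V$. The resulting coefficient vector is $\int_0^1\cE_i(\Psi_v,f)\,dv$, where $\Psi_v=\ee^{-vL_i}\ee^{-L_{i-1}}\cdots\ee^{-L_j}\Psi$. Summing over coordinates, $\int_0^1\cE_i(\Psi_v)\,dv\le\frac12\|\Psi_0\|^2\le r/2$. The mean length of the coefficient vector is therefore at most
\[
\int_0^1\frac12\sum_{s_e\le2^{-i}}\nu(e)s_e|\nabla_e\Psi_v|\,dv
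\le\Big(\frac12\sum_{s_e\le2^{-i}}\nu(e)s_e^2\Big)^{1/2}\Big(\frac r2\Big)^{1/2}
\le\frac12\sqrt{Sr2^{-i}} .
\]
Sum over $i\ge j$.

{\bf (c)\enspace} Write $Q_jf=\sum_z\pi(z)f(z)h_z$, where $h_z$ is the density of $X$ given $Z=z$. Let $\Lambda=4\kappa S2^j/\delta^2$, and define $\tilde Q$ by replacing $h_z$ with $\tilde h_z=h_z\one\{h_z\le\ee^\Lambda\}$. By part (a), Lemma~\ref{lem:density}(a) and Jensen's inequality, $\|Q_jf-\tilde Qf\|\le\delta$ whenever $\|f\|_\infty\le1$.

The operator $\Pi\tilde Q$ is a contraction. By Lemma~\ref{lem:density}(b), its squared Hilbert--Schmidt norm is $\sum_z\pi(z)\|\Pi\tilde h_z\|^2\le\ee^2\kappa^2\Lambda^\gamma$. So the number $d$ of its singular values above $\delta$ is at most $(\ee\kappa/\delta)^2\Lambda^\gamma$. It maps the unit ball to within $\delta$ of a $d$-dimensional unit ball, and the latter has a $\delta$-cover of size at most $(3/\delta)^d$.
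\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:key}]
Suppose that the conclusion fails at some $j_0\le j<J$. Put $M=2^j$, $\sigma=2^{-4J}$ and $\Lambda=A^4M$. Note that $A\ge12J\ge96$.

{\bf A low-information estimate of the increment.\enspace}
From $X\sim\pi$, run independent walks of levels $j$ and $j+1$. Let $U=(Z_1,Z_2)$ be their endpoints. By conditional independence and Prop.~\ref{prop:levels}(a), $I(X;U)\le9\kappa SM$. Let $h_u$ be the density of $X$ given $U=u$, and set
\[
\xi=\one\{h_U(X)\le\ee^\Lambda\},
\qquad
\theta_f=\tfrac12\,\xi\,\big(f(Z_2)-f(Z_1)\big)\in[-1,1].
\]
Lemma~\ref{lem:density}(a) gives $\Prob(\xi=0)\le10\kappa S/A^4\le\delta^2/16$. Hence $d_f(x)=\E[\theta_f\mid X=x]$ is within $\delta/4$ of $\frac12(Q_{j+1}-Q_j)f$ in $L^2$. It follows that $\E_f\|\Pi d_f\|^2\ge\delta^2/16$.

Now draw $X'\sim P_t(X,\cdot)$ and repeat the construction at $X'$, using fresh randomness for both steps. Call the results $U',\xi',\theta'$. Define
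\[
K=\E_f[\theta_f\theta'_f],
\qquad
\varphi(t)=\E[K^2]\le1 .
\]
We have $\E K=\E_f\langle d_f,P_td_f\rangle\ge\ee^{-\gamma t}\delta^2/16\ge\ee^{-\gamma t}A^{-4}$. Therefore
\begin{equation}\label{eq:lower}
\varphi(t)\ge\ee^{-4\tau-2\gamma t}.
\end{equation}
We will prove that, for every $t\ge2\tau$,
\begin{equation}\label{eq:doubling}
\varphi(t)\le A^7\ee^{-2t}\Big(\sqrt{\varphi(2t-2\tau)}+\sqrt\zeta\Big)+\frac{2\ee^{2t}}{M}.
\end{equation}

{\bf From overlap to quadratic variation.\enspace}
For $u=(z_1,z_2)$, let $\phi_u=\frac12\E_f[(f(z_2)-f(z_1))\,f]$. Then $|\phi_u|\le1$ and $|\nabla_e\phi_u|\le s_e$. With $\Delta_i=\phi_{U'}(Z_i)-\phi_{U'}(X)$, we have $K=\frac12\xi\xi'(\Delta_2-\Delta_1)$, and so
\[
\varphi(t)\le\max_{i=1,2}\E[\xi'\Delta_i^2].
\]
Fix the maximizing $i$ and write $\Delta=\Delta_i$. Let $\cN$ refer to the walk from $X$ to $Z_i$, and put $W=\sum_e\cN(e)(\nabla_e\phi_{U'})^2$. The inequality in \eqref{eq:counts} holds for either walk.

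Let $g_u=P_t(h_u\one\{h_u\le\ee^\Lambda\})$. Then
\[
\Prob(X=x,\ U'=u,\ \xi'=1)=\Prob(U=u)\,\pi(x)\,g_u(x),
\]
and $\|g_u\|\le\kappa\exp(\Lambda\ee^{-2t})$ by Lemma~\ref{lem:density}(b). Given $X$, the walk is independent of $(U',\xi')$. We may thus apply Lemma~\ref{lem:reversal} to $(\phi_u,g_u)$ for each $u$ and average. With $b=8\Lambda\ee^{-2t}$, this gives
\[
\E\big[\xi'\Delta^2\one\{\Delta^2>4bW\}\big]\le8\kappa\exp(-\Lambda\ee^{-2t})\le\frac{8\kappa\ee^{2t}}{\Lambda}\le\frac{\ee^{2t}}M .
\]

Let $\Omega$ be the event that $\sum_e\cN(e)s_e^2\le1$. By \eqref{eq:load} and \eqref{eq:counts}, $\Prob(\Omega^c)\le4S/M$, so $\E[\Delta^2\one_{\Omega^c}]\le16S/M$. By the same two bounds, the edges with $s_e\le\sigma$ contribute at most $28bS\sqrt\sigma$ to $4b\,\E W$. This is at most $1/M$, because $\sqrt\sigma\le M^{-2}$ and $\ee^{2t}\ge A^8$. Since also $16S+1\le\ee^{2t}$, we obtain
\begin{equation}\label{eq:reduce}
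\varphi(t)\le4b\,\Gamma+\frac{2\ee^{2t}}M,
\qquad
\Gamma:=\E\Big[\xi'\one_\Omega\sum_{s_e>\sigma}\cN(e)(\nabla_e\phi_{U'})^2\Big].
\end{equation}

{\bf Decoupling a pair of tasks from the location.\enspace}
Let $f,f'$ be independent with law $\mu$, and define
\[
a_{ff'}(x)=\E\Big[\one_\Omega\sum_{s_e>\sigma}\cN(e)\,\nabla_ef\,\nabla_ef'\ \Big|\ X=x\Big],
\qquad
D_{ff'}(x)=\E[\theta_f\theta_{f'}\mid X=x].
\]
Since $\xi'\nabla_e\phi_{U'}=\E_f[\theta'_f\nabla_ef]$, conditional independence given $X$ yields
\[
\Gamma=\E_{f,f'}\langle a_{ff'},P_tD_{ff'}\rangle .
\]
On $\Omega$ we have $\sum_{s_e>\sigma}\cN(e)\le\sigma^{-2}$. Consequently
\[
\|a_{ff'}\|_\infty\le4\sigma^{-2},
\qquad
\|a_{ff'}\|_1\le w_{ff'}:=\sum_{s_e>\sigma}\E\cN(e)\,|\nabla_ef|\,|\nabla_ef'| .
\]
Take $q=10J$, with conjugate exponent $q'$. As $4\sigma^{-2}M\le2^q$, interpolation gives
\[
\|a_{ff'}\|_{q'}\le(w_{ff'}+1/M)^{1-1/q}(4\sigma^{-2})^{1/q}\le2\,(w_{ff'}+1/M).
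\]
Put $R_{ff'}=\|P_{t-\tau}D_{ff'}\|$. Since $q\le\ee^{2\tau}$, \eqref{eq:hyper} gives $\|P_tD_{ff'}\|_q\le\kappa R_{ff'}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\Gamma\le2\kappa\,\E_{f,f'}\big[(w_{ff'}+1/M)\,R_{ff'}\big].
\end{equation}

{\bf Using the sampler property.\enspace}
Let $t'=2t-2\tau$. Construct $\theta''$ in the same way as $\theta'$, with $t'$ in place of $t$, and set $\beta(f)=\theta_f\theta''_f$. This is a random function from $\cF$ to $[-1,1]$, and
\[
R_{ff'}^2=\langle D_{ff'},P_{t'}D_{ff'}\rangle=\E[\beta(f)\beta(f')].
\]
By Jensen's inequality, $\E_{f,f'}R_{ff'}\le(\E[(\mu\beta)^2])^{1/2}=\sqrt{\varphi(t')}$. In the same way,
\[
\E_{f,f'\sim\mu_e}R_{ff'}\le\big(\E[(\mu_e\beta)^2]\big)^{1/2}\le\sqrt{\varphi(t')}+\big(\E[(\mu_e\beta-\mu\beta)^2]\big)^{1/2}.
\]
The bound \eqref{eq:sampler} holds for each realization of $\beta$. Combining it with \eqref{eq:load}, \eqref{eq:counts} and Cauchy--Schwarz,
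\[
\E_{f,f'}[w_{ff'}R_{ff'}]=\sum_{s_e>\sigma}\E\cN(e)\,s_e^2\;\E_{f,f'\sim\mu_e}R_{ff'}
\le\frac4M\Big(S\sqrt{\varphi(t')}+\sqrt{3S\zeta}\Big).
\]
Thus \eqref{eq:holder} gives $\Gamma\le14\kappa SM^{-1}(\sqrt{\varphi(t')}+\sqrt\zeta)$. Substitute this into \eqref{eq:reduce}. Since $4b=32A^4M\ee^{-2t}$ and $448\kappa S\le A^3$, we obtain \eqref{eq:doubling}.

{\bf Doubling the time.\enspace}
Let $t_i=(2+2^i)\tau$ for $0\le i\le k$, so that $2t_i-2\tau=t_{i+1}$ and $t_k=t_*$. By \eqref{eq:lower}, $\varphi(t_i)\ge\zeta$ for all these $i$. By the choice of $j_0$, we also have $2\ee^{2t_i}/M\le\zeta/2$. As $\ee^{4\tau}=A^8$, \eqref{eq:doubling} gives, for $i<k$,
\[
\varphi(t_i)\le4A^7\ee^{-2t_i}\sqrt{\varphi(t_{i+1})}\le\ee^{-2^{i+1}\tau}\sqrt{\varphi(t_{i+1})}.
\]
So the rates $y_i=-\log\varphi(t_i)/(2^i\tau)$ satisfy $y_i\ge2+y_{i+1}$. Since $y_k\ge0$, we get $y_0\ge2k\ge6\gamma+6$. But \eqref{eq:lower} at $t_0=3\tau$ says that $y_0\le6\gamma+4$. This is a contradiction.
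\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\cF_0\subset\cC_S$ be a maximal family whose projections are pairwise more than $\epsilon$ apart. It is finite, and $\cG=\Pi\cF_0$ has the covering property. Set
\[
J=\big\lceil\log_2(256Sr/\epsilon^2)\big\rceil,
\qquad
\delta=\epsilon/(12J),
\]
and take the parameters in \eqref{eq:params}. Let $\cF\subset\cF_0$ be the $(2^{-4J},\zeta)$-sampler given by Prop.~\ref{prop:sampler}. Apply Prop.~\ref{prop:levels}(b) at level $\max(J,j_0)$, and Prop.~\ref{prop:key} at each level $j_0\le j<J$. This gives
\[
\E_f\|\Pi f-\Pi Q_{j_0}f\|\le\epsilon/8+J\delta=5\epsilon/24 .
\]
By Markov's inequality, this distance is at most $5\epsilon/12$ for at least half of $\cF$. For those $f$, the projection $\Pi f$ lies within $5\epsilon/12+3\delta\le\epsilon/2$ of the cover in Prop.~\ref{prop:levels}(c) at level $j_0$. A ball of radius $\epsilon/2$ contains at most one of the projections. Therefore
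\[
\log|\cG|\le\frac S\zeta\log(1+2^{4J+1})+\log2+\Big(\frac{\ee\kappa}\delta\Big)^2\Big(\frac{4\kappa S2^{j_0}}{\delta^2}\Big)^{\gamma}\log\frac3\delta .
\]
Each of $\kappa,S,J,1/\delta$ is at most $A$. Since $2^k\le16\cdot8^\gamma$, both $1/\zeta$ and $2^{j_0}$ are at most $A^{O((1+\gamma)8^\gamma)}$. So the right side is at most $A^{O((1+\gamma)^28^\gamma)}\le A^{O(9^\gamma)}$. Finally, $A=12\kappa SJ/\epsilon\le(2\kappa S\log_2(2r)/\epsilon)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:fewshot}]
Write $\err(g)=\Prob(\sign\,g(X)\ne Y)$, and let $\widehat\err(g)$ be the training error. Choose $g_0\in\cG$ with $\|\Pi_r\eta-g_0\|\le\epsilon$. Since $Y-\Pi_r\eta(X)$ is orthogonal to $\Ur$,
\[
\err(g_0)\le\E[(Y-g_0(X))^2]=1-B_r+\|\Pi_r\eta-g_0\|^2\le1-B_r+\epsilon^2 .
\]
Each $\widehat\err(g)$ has mean $\err(g)$ and is an average of $2m$ independent variables in $[0,1]$. Hoeffding's lemma and the maximal inequality give $\E\max_{g\in\cG}(\err(g)-\widehat\err(g))\le\sqrt{\log|\cG|/(4m)}$. The claim follows because $\E\,\widehat\err(\hat g)\le\err(g_0)$.
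\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:cuts}]
The chain satisfies $\mathrm{LS}(n,1)$ with $n=1/(2\alpha)$. For each set $E$ in the statement, $f=\one_E$ belongs to $\cC_S$. Let $V$ be spanned by all eigenfunctions of degree at most $\gamma=8S/\epsilon$. Then $\|f-\Pi f\|^2\le\cE(f)/\gamma\le\epsilon/8$. By Lemma~\ref{lem:density}(b),
\[
r=\sum_x\pi(x)\,\big\|\Pi(\one_x/\pi(x))\big\|^2
\le\ee^2\,\E\Big[\Big(1+\log\frac1{\pi(X)}\Big)^\gamma\Big]
\le\ee^2(1+\gamma+\log N)^\gamma .
\]
The last step uses $\Prob(\log(1/\pi(X))>\log N+v)\le\ee^{-v}$ and Minkowski's inequality. Thm.~\ref{thm:main} at accuracy $\sqrt{\epsilon/8}$ now gives a list of the stated size, which contains some $g$ with $\|f-g\|^2\le\epsilon/4$. The set $E'=\{g>1/2\}$ satisfies $\pi(E\triangle E')\le4\|f-g\|^2\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:limits}]
(i) The $r=n$ coordinate functions have influence one and are pairwise $\sqrt2$ apart, so $|\cG|\ge r$. For $Y=X_1$, let $\hat w$ be half the difference of the empirical centroids. The nearest-centroid score is $Y+\Xi$, where $\Xi$ is a shift of $\sum_{i>1}\hat w_iX_i$. Given the training set, $\Xi$ is independent of $Y$, so the error is at least $\frac12\Prob(|\Xi|>1)$. Since $|\hat w_i|\le1$, the Berry--Esseen theorem gives $\Prob(|\Xi|\le1)=O((\sum_{i>1}\hat w_i^2)^{-1/2})$. This sum has mean $(r-1)/(2m)\to\infty$ and relative variance $O(1/r)$, so it tends to infinity in probability.

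(ii) Let $g\in V$ be a unit vector, let $c=3^{-d}/8$, and let $f$ be $cg$ clipped to $[-1,1]$. By Cauchy--Schwarz, $\Inf(f)\le\sqrt{2n\cE(g)}\le S$. By \eqref{eq:hyper}, $\|g\|_4\le3^{d/2}$, so $\|f-cg\|\le c^2\|g\|_4^2\le c/8$. With $\epsilon_d=c/8$, the set $\cG/c$ is therefore a $1/4$-cover of the unit sphere of $V$. Its log-size is at least a constant times $\dim V\ge\binom nd$.

(iii) On $\kappa$ uniform points, $\Ent(g^2)\le\log\kappa\,\|g\|^2$ for all $g$. Every $\pm1$-valued function has influence at most $2$. By the Gilbert--Varshamov bound, there are $\ee^{c\kappa}$ such functions that pairwise differ on at least a quarter of the points. These are at distance at least $1$ from each other.
\end{proof}

\end{document}
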